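\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=7em]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Optimal Partial Transport on the Line in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal partial transport (OPT) compares measures of different total mass by charging a fixed price for each unit left unmatched. Its sliced version requires a solver on the line. For a general strictly convex cost, the solver of Bai, Schmitzer, Thorpe and Kolouri takes $O(n\max\{m,n\})$ time on sorted lists of $n$ and $m$ points. Near-linear bounds are known for the costs $|x-y|^p$ with integer $p$. We give a deterministic algorithm that finds exact primal and dual solutions in $O(n+m)$ time for every convex cost. For $n\le m$ and distinct targets, we show that the complexity of finding an optimal plan is $\Theta(n\log(2m/n))$. The method extends to integer masses and to all Monge matrices with bitonic rows and columns. It rests on a stability theorem which allows the optimum to be recovered exactly from the optimum for every second point.
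\end{abstract}

\section{Introduction}
Optimal transport (OT) is a standard way to compare point clouds and histograms. When the data contain outliers or overlap only in part, it is better to let some mass stay unmatched at a price. This leads to optimal partial transport (OPT) \cite{CM,Figalli}.

Slicing \cite{Rabin} replaces a transport problem by many problems on the line. In the balanced case each of these is solved by one pass over the sorted points. In the partial case one must also choose which points to use, and a single change in this choice can shift every matched pair. Bai, Schmitzer, Thorpe and Kolouri \cite{BSTK} introduced sliced OPT together with an exact solver. Their main theorem gives optimal primal and dual solutions in $O(n\max\{m,n\})$ time, for sorted points of unit mass and a cost $h(x-y)$ with $h$ strictly convex.

We show that the partial problem has the same complexity as the balanced one. Our results are the following.
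\begin{itemize}
\item For every convex $h$, optimal primal and dual solutions can be computed in $O(n+m)$ worst-case time (Theorem~\ref{thm:main}). For integer masses with totals $A$ and $B$, the time is $O(n\log(2A/n)+m\log(2B/m))$. Values of the cost are only added, subtracted and compared.
\item For unit masses, $n\le m$ and distinct targets, the time can be lowered to $O(n\log(2m/n))$, and we prove a matching lower bound (Theorem~\ref{thm:tight}). This settles the regime $n\ll m$, where \cite{BSTK} noted room for improvement.
\item As consequences, sliced OPT has the same asymptotic cost as sliced OT, and the assignment problem for bitonic Monge arrays is solvable in linear time.
\end{itemize}

\section{Related Work}
We write $N=n+m$. Logarithms are in base $2$ unless indicated otherwise.

\noindent\textbf{General convex costs}. Bonneel and Coeurjolly \cite{SPOT} solve the one-sided problem, in which every source must be matched, in quadratic worst-case time. For the two-sided problem with a general strictly convex cost, the bound of \cite{BSTK} is the best that we know of in the literature.

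\noindent\textbf{Power costs}. For $|x-y|$, there is an $O(N\log^2N)$ algorithm on trees \cite{Sato}, and Park and Oh \cite{PO} obtain $O(N\log N)$ on the line with arbitrary penalties. For this cost OPT is also a total variation problem on a chain, for which \cite{KPR} gives $O(N\log\log N)$. Chapel and Tavenard \cite{CT} solve the problem for all transported masses in $O(N\log N)$ time. Angrick et al.\ \cite{Angrick} extend this to $|x-y|^p$ with integer $p$ in $O(pN\log^2N)$ time, using the fast Fourier transform. For the problem of \cite{BSTK} on sorted input, our bound improves on all of these. It does not replace them for their other tasks, such as treating all transported masses at once.

\noindent\textbf{Monge arrays}. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber \cite{ABKKS} study the one-sided problem. They obtain linear time for $|x-y|$, simplifying \cite{KL}, and $O(n\log m)$ time for bitonic Monge arrays. They also give a weakly polynomial algorithm for the corresponding transportation problem. Their setting is the closest to the matrix formulation used below.

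\noindent\textbf{Scaling and proximity}. Several of our tools are classical. Halving masses goes back to Edmonds and Karp \cite{EK}. It is combined with proximity theorems in \cite{HS} and applied to convex problems on chains in \cite{AO}. Our max/min exchange is the lattice argument of Topkis \cite{Topkis}. Recursion on every second row is used in matrix searching \cite{SMAWK}, and coarse-to-fine OT solvers appear in \cite{Merigot,Schmitzer}. A reservoir for unmatched mass is used in \cite{CM}. What we add is a system of many reservoirs that preserves the Monge property. It yields a proximity bound of one unit, so that the number of points on both sides can be halved along with the masses.

\section{Background on Partial Transport and Monge Costs}
\noindent\textbf{Optimal partial transport}. Let $\mu=\sum_{i=1}^na_i\delta_{x_i}$ and $\nu=\sum_{j=1}^mb_j\delta_{y_j}$ have nonnegative masses. Put
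\[
A_i=a_1+\dots+a_i,\qquad B_j=b_1+\dots+b_j,\qquad A_0=B_0=0,\qquad A=A_n,\qquad B=B_m.
\]
A \emph{plan} is a matrix $\gamma\in\R_+^{n\times m}$ with row sums at most $a_i$ and column sums at most $b_j$. A row or column is \emph{saturated} if its bound is attained. For costs $c_{ij}$ and a penalty $\lambda\ge0$, set $w_{ij}=c_{ij}-2\lambda$ and
\begin{equation}\label{eq:opt}
\OPT_\lambda(\mu,\nu)=\min_\gamma\Big[\langle c,\gamma\rangle+\lambda\Big(A+B-2\sum_{i,j}\gamma_{ij}\Big)\Big]
=\lambda(A+B)+\min_\gamma\langle w,\gamma\rangle .
\end{equation}
The constraint matrix is totally unimodular, so integer masses admit an integral optimal plan. For unit masses an integral plan is a partial matching.

The dual problem maximizes $\sum_ia_i\min\{\Phi_i,\lambda\}+\sum_jb_j\min\{\Psi_j,\lambda\}$ subject to $\Phi_i+\Psi_j\le c_{ij}$. Write $\Phi=\lambda+\phi$ and $\Psi=\lambda+\psi$. The two objectives coincide, and hence $\gamma$ and $(\Phi,\Psi)$ are optimal, if
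\begin{equation}\label{eq:cs}
\begin{aligned}
&\phi_i+\psi_j\le w_{ij},&&\text{with equality when }\gamma_{ij}>0,\\
&\phi_i\le0,&&\text{with equality when row $i$ is not saturated},\\
&\psi_j\le0,&&\text{with equality when column $j$ is not saturated}.
\end{aligned}
\end{equation}

As in \cite{BSTK}, an arithmetic operation, a comparison or an evaluation of $c_{ij}$ takes unit time. We count halving an integer mass as one operation. Plans are stored as lists of nonzero entries, and submatrices as lists of row and column indices.

\noindent\textbf{Monge costs}. A sequence is \emph{bitonic} if it is nonincreasing up to some index and nondecreasing from that index on. Any of its minimizers can serve as this index.

\begin{definition}
A matrix $w$ is \emph{Monge} if $w_{ij}+w_{i'j'}\le w_{ij'}+w_{i'j}$ whenever $i<i'$ and $j<j'$. It is \emph{admissible} if, in addition, all its rows and columns are bitonic.
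\end{definition}

Admissibility is preserved by transposing, taking submatrices and adding a constant. If $h:\R\to\R$ is convex and the two point lists are nondecreasing, then $c_{ij}=h(x_i-y_j)$ is admissible. Indeed, rows and columns are ordered samples of convex functions. Moreover, $x_i-y_j$ and $x_{i'}-y_{j'}$ lie between $x_i-y_{j'}$ and $x_{i'}-y_j$, and the two pairs have the same sum.

\begin{lemma}\label{lem:min}
Let $\rho_j$ be the first minimizer of column $j$ of a Monge matrix. Then $\rho_1\le\dots\le\rho_m$, and these indices can be computed in $O(n+m)$ time.
\end{lemma}
\begin{proof}
Suppose $i=\rho_{j+1}<\rho_j=i'$. Then $w_{ij}>w_{i'j}$ and $w_{i',j+1}\ge w_{i,j+1}$, whose sum contradicts the Monge inequality. The time bound is the matrix searching theorem of \cite{SMAWK}.
\end{proof}

\section{Empirical Partial Transport on the Line}
Throughout this section $w$ is admissible. Unmatched source mass could be sent to one extra column of zeros, but this would in general destroy the Monge property. We instead insert a reservoir between every two consecutive targets and one at each end.

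Put $\rho_0=1$, $\rho_{m+1}=n$ and $K=2m+1$. Define an $n\times K$ matrix $g$ by $g_{i,2j}=w_{ij}$ for $1\le j\le m$ and
\[
g_{i,2j+1}=\begin{cases}
w_{ij}-w_{\rho_j,j}&\text{if }i<\rho_j,\\
0&\text{if }\rho_j\le i\le\rho_{j+1},\\
w_{i,j+1}-w_{\rho_{j+1},j+1}&\text{if }i>\rho_{j+1},
\end{cases}\qquad 0\le j\le m.
\]
The columns have capacities $\kappa_{2j}=b_j$ and $\kappa_{2j+1}=\infty$. The odd columns are the \emph{reservoirs}. Note that $g$ does not depend on the masses.

\begin{lemma}\label{lem:res}
All reservoir entries are nonnegative, and each row $i$ has a reservoir $z_i$ with $g_{i,z_i}=0$. For $1\le s<K$, the difference $d_s(i):=g_{is}-g_{i,s+1}$ is nondecreasing in $i$.
\end{lemma}
\begin{proof}
Nonnegativity holds because $\rho_j$ minimizes column $j$. The intervals $[\rho_j,\rho_{j+1}]$ cover $[1,n]$, which gives $z_i$.

Fix $i<n$ and let $\Delta_s=g_{i+1,s}-g_{is}$. We must show $\Delta_{2j}\ge\Delta_{2j+1}\ge\Delta_{2j+2}$ for $0\le j\le m$, omitting the terms $\Delta_0$ and $\Delta_{K+1}$. The Monge inequality gives $\Delta_{2j}\ge\Delta_{2j+2}$. If $i<\rho_j$, then $\Delta_{2j+1}=\Delta_{2j}$. If $i\ge\rho_{j+1}$, then $\Delta_{2j+1}=\Delta_{2j+2}$. In the remaining case $\rho_j\le i<\rho_{j+1}$, we have $\Delta_{2j+1}=0$, and $\Delta_{2j}\ge0\ge\Delta_{2j+2}$ because the columns of $w$ are bitonic.
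\end{proof}

We can now describe a solution by the mass $G_s$ that the first $s$ columns receive. A \emph{load curve} is a vector $G=(G_0,\dots,G_K)$ with
\begin{equation}\label{eq:curve}
G_0=0,\qquad G_K=A,\qquad 0\le G_s-G_{s-1}\le\kappa_s\quad(1\le s\le K).
\end{equation}
For $0<u\le A$ let $r(u)=\min\{i:A_i\ge u\}$, and define
\[
f_s(t)=\int_0^td_s(r(u))\,du\quad(0\le t\le A),\qquad E(G)=\sum_{s=1}^{K-1}f_s(G_s).
\]
Each $f_s$ is convex and piecewise linear by Lemma~\ref{lem:res}. A load curve is \emph{optimal} if it minimizes $E$.

Given a plan $\gamma$, place it in the even columns and send the unmatched mass of row $i$ to column $z_i$. Let $G[\gamma]$ be the vector of cumulative column sums of the resulting matrix. Conversely, given a load curve $G$, form the north-west corner matrix
\[
\pi^G_{is}=\text{length of }(A_{i-1},A_i]\cap(G_{s-1},G_s],
\]
and let $\gamma[G]$ be the plan formed by its even columns. The matrix $\pi^G$ has $O(n+m)$ nonzero entries and is found by merging two sorted lists. Both conversions preserve integrality when the masses are integers, and they take $O(n+m)$ time on plans with $O(n+m)$ nonzero entries.

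\begin{proposition}\label{prop:equiv}
If $\gamma$ is an optimal plan, then $G[\gamma]$ is an optimal load curve. If $G$ is an optimal load curve, then $\gamma[G]$ is an optimal plan.
\end{proposition}
\begin{proof}
We first recall why the north-west corner rule is optimal \cite{Hoffman}. Let $\pi\in\R_+^{n\times K}$ have row sums $a$ and cumulative column sums $G$. Put $\Pi_{is}=\sum_{t\le s}\pi_{it}$ and $C=\sum_ia_ig_{iK}$. Summation by parts gives
\[
\langle g,\pi\rangle=C+\sum_{s=1}^{K-1}\sum_{i=1}^nd_s(i)\Pi_{is}.
\]
Here $0\le\Pi_{is}\le a_i$ and $\sum_i\Pi_{is}=G_s$. Since $d_s$ is nondecreasing, the inner sum is smallest when the first rows are filled first, and it then equals $f_s(G_s)$. Thus $\langle g,\pi\rangle\ge C+E(G)$, with equality for $\pi=\pi^G$.

Since $g_{i,z_i}=0$ and reservoir entries are nonnegative, every plan $\gamma$ and every load curve $G$ satisfy
\[
\langle w,\gamma\rangle\ge C+E(G[\gamma]),\qquad C+E(G)\ge\langle w,\gamma[G]\rangle.
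\]
Hence $\min\langle w,\gamma\rangle=C+\min E$, and both conversions preserve optimality.
\end{proof}

The next theorem is the key step. It says that an optimal load curve needs to move no more than the cumulative source masses do. The distances between the points play no role.

\begin{theorem}[Stability]\label{thm:stab}
Fix $w$ and $b$. Let $a,\bar a\in\R_+^n$ and $\eta_-,\eta_+\ge0$ satisfy $-\eta_-\le A_i-\bar A_i\le\eta_+$ for all $i$. Let $G$ and $\bar G$ be any optimal load curves for $a$ and $\bar a$. Then
\[
\hat G_s=\min\big\{\max\{G_s,\bar G_s-\eta_-\},\ \bar G_s+\eta_+\big\}
\]
is an optimal load curve for $a$. It satisfies $-\eta_-\le\hat G_s-\bar G_s\le\eta_+$ for all $s$.
\end{theorem}
\begin{proof}
Objects belonging to $\bar a$ carry a bar. We claim that if $\eta\ge0$ and $\bar A_i\le A_i+\eta$ for all $i$, then
\[
U=\max\{G,\bar G-\eta\}\qquad\text{and}\qquad V=\min\{\bar G,G+\eta\}
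\]
are optimal load curves for $a$ and $\bar a$, respectively.

The bounds on increments in \eqref{eq:curve} are preserved by adding a constant and by taking pointwise maxima or minima. Also $U_0=V_0=0$, and $\bar A\le A+\eta$ gives $U_K=A$ and $V_K=\bar A$. So $U$ and $V$ are load curves.

Let $0<u\le\bar A-\eta$ and $i=\bar r(u+\eta)$. Then $A_i\ge\bar A_i-\eta\ge u$, and therefore $r(u)\le\bar r(u+\eta)$. Now fix $1\le s<K$. If $G_s\ge\bar G_s-\eta$, then $U_s=G_s$ and $V_s=\bar G_s$. Otherwise $U_s=\bar G_s-\eta$ and $V_s=G_s+\eta$, and Lemma~\ref{lem:res} gives
\[
f_s(U_s)-f_s(G_s)=\int_{G_s}^{\bar G_s-\eta}d_s(r(u))\,du
\le\int_{G_s}^{\bar G_s-\eta}d_s(\bar r(u+\eta))\,du=\bar f_s(\bar G_s)-\bar f_s(V_s).
\]
Summing over $s$ yields $E(U)+\bar E(V)\le E(G)+\bar E(\bar G)$. Since $G$ and $\bar G$ are optimal, so are $U$ and $V$. This proves the claim.

With $\eta=\eta_-$, the claim shows that $U=\max\{G,\bar G-\eta_-\}$ is optimal for $a$. Now exchange the roles of $a$ and $\bar a$, and apply the claim to $\bar G$ and $U$ with $\eta=\eta_+$. It shows that $\min\{U,\bar G+\eta_+\}=\hat G$ is optimal for $a$.
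\end{proof}

\subsection{A Linear Time Algorithm}
Assume that the masses are integers. Round every cumulative mass down to an even number and divide by two. For unit masses this keeps every second point of each list. Algorithm~\ref{alg:solve} solves this smaller problem recursively and doubles the resulting plan.

It then undoes the rounding, one side at a time. When the source masses are restored, Theorem~\ref{thm:stab} leaves only two candidates for each $G_s$, and Algorithm~\ref{alg:refine} chooses among them in one sweep. The target masses are restored by the same procedure on the transposed problem, with reservoirs built from $w^T$.

\begin{algorithm}[ht]
\caption{solve$(w,a,b)$}\label{alg:solve}
\KwIn{admissible $w$, nonnegative integer masses $a,b$}
\KwOut{an integral optimal plan (zero on deleted rows and columns)}
Delete the rows and columns of mass zero. If no row or no column remains, \Return $0$\;
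$\tilde a_i\gets\lfloor A_i/2\rfloor-\lfloor A_{i-1}/2\rfloor$ and $\tilde b_j\gets\lfloor B_j/2\rfloor-\lfloor B_{j-1}/2\rfloor$ for all $i,j$\;
$\gamma\gets2\cdot\mathrm{solve}(w,\tilde a,\tilde b)$\;
$\gamma\gets\mathrm{refine}(w,2\tilde a,a,2\tilde b,\gamma)$\;
\Return $\mathrm{refine}(w^T,2\tilde b,b,a,\gamma^T)^T$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{refine$(w,\bar a,a,b,\bar\gamma)$}\label{alg:refine}
\KwIn{admissible $w$, integer masses with $A_i-\bar A_i\in\{0,1\}$ for all $i$, an integral optimal plan $\bar\gamma$ for $(\bar a,b)$}
\KwOut{an integral optimal plan for $(a,b)$}
Compute all $\rho_j$ and $z_i$, and the load curve $\bar G=G[\bar\gamma]$ for $\bar a$\;
$F_0(0)\gets0$, $F_0(1)\gets+\infty$\;
\For{$s=1,\dots,K$}{
$e_s\gets d_s(r(\bar G_s+1))$ if $s<K$ and $\bar G_s<A$, and $e_s\gets0$ otherwise\;
\For{$\sigma\in\{0,1\}$}{
$F_s(\sigma)\gets\sigma e_s+\min\{F_{s-1}(\tau):\tau\in\{0,1\},\ 0\le\bar G_s+\sigma-\bar G_{s-1}-\tau\le\kappa_s\}$\;
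}}
Trace minimizers back from $\sigma_K=A-\bar A$ to get $(\sigma_0,\dots,\sigma_K)$\;
\Return $\gamma[\bar G+\sigma]$\;
\end{algorithm}

In Algorithm~\ref{alg:refine}, the maps $r$ and $\gamma[\cdot]$ refer to the masses $a$, and $\min\emptyset=+\infty$. Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $c$ be admissible, for example $c_{ij}=h(x_i-y_j)$ with $h$ convex and sorted point lists, possibly with repetitions. Let the masses be positive integers. Algorithm~\ref{alg:solve} returns an integral optimal plan for \eqref{eq:opt} in time
\[
O\Big(n\log\frac{2A}{n}+m\log\frac{2B}{m}\Big),
\]
and an optimal dual pair $(\Phi,\Psi)$ can be computed in $O(n+m)$ further steps. In particular, for unit masses, optimal primal and dual solutions are found in $O(n+m)$ time.
\end{theorem}

\subsection{Optimality of the Runtime}
Writing down $\Phi$ and $\Psi$ takes $n+m$ steps, so the bound for unit masses is optimal. If $m$ is much larger than $n$, one can do better by listing only the matched pairs, the vector $\Phi$ and the entries $\Psi_j\ne\lambda$. The next theorem, proved in Appendix~\ref{app:tight}, determines the complexity for this output format.

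\begin{theorem}\label{thm:tight}
Let $n\le m$, let all masses be $1$, and let $x_1\le\dots\le x_n$ and $y_1<\dots<y_m$ be stored in arrays.
\begin{enumerate}
\item[(a)] For every convex $h$ and every $\lambda\ge0$, optimal primal and dual solutions can be computed deterministically in $O(n\log(2m/n))$ time.
\item[(b)] For $h(t)=|t|^p$ with $p\ge1$ and any $\lambda>0$, every algorithm that outputs the index pairs of an optimal matching, even with error probability $1/3$, needs $\Omega(n\log(2m/n))$ time in the worst case.
\end{enumerate}
\end{theorem}

\section{Sliced Partial Transport}
For measures on $\R^D$, sliced OPT \cite{BSTK} averages the one-dimensional OPT value over projections. It is estimated from directions $\theta_1,\dots,\theta_P$ and penalties $\lambda_1,\dots,\lambda_P$ by
\begin{equation}\label{eq:sliced}
\frac1P\sum_{l=1}^P\OPT_{\lambda_l}\big(\langle\theta_l,\cdot\rangle_\#\mu,\langle\theta_l,\cdot\rangle_\#\nu\big).
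\end{equation}

\begin{corollary}
For unit masses and any convex $h$, the value \eqref{eq:sliced} and optimal primal and dual solutions on all slices can be computed in $O(PN(D+\log N))$ time.
\end{corollary}
\begin{proof}
On each slice, projecting takes $O(ND)$ time, sorting takes $O(N\log N)$, and the solver of Theorem~\ref{thm:main} takes $O(N)$.
\end{proof}
This is the usual bound for sliced OT.

\section{Applications}
\subsection{One-Sided Transport}
When all source mass must be moved, no assumption on the columns is needed.

\begin{corollary}
Let $c$ be Monge with bitonic rows, and let the masses be positive integers with $A\le B$. A plan minimizing $\langle c,\gamma\rangle$ among those that saturate all rows can be computed within the bound of Theorem~\ref{thm:main}. For unit masses the time is $O(n+m)$.
\end{corollary}
\begin{proof}
Put $w_{ij}=c_{ij}-c_{i1}-\Lambda$ with $\Lambda=1+\max\{0,c_{1m}-c_{11}\}$. This matrix is Monge and has bitonic rows. Its columns are nonincreasing by the Monge inequality, so it is admissible. Its largest entry is $\max\{w_{11},w_{1m}\}=-1$. Hence a plan minimizing $\langle w,\gamma\rangle$ cannot have both an unsaturated row and an unsaturated column. As $A\le B$, it saturates all rows. On such plans $\langle c,\gamma\rangle-\langle w,\gamma\rangle$ is constant.
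\end{proof}

For $m=O(n)$ this removes the logarithm from the $O(n\log m)$ bound of \cite{ABKKS}. The problem of \cite{SPOT} is a special case. With distinct targets, that problem is also solved in $O(n\log(2m/n))$ time by Theorem~\ref{thm:tight}(a), on taking $2\lambda$ larger than $\max\{c_{1m},c_{n1}\}$, the largest cost.

\subsection{Real Masses}
\begin{corollary}
Let $c\ge0$ be admissible, let the masses be positive reals, and let $0<\varepsilon\le1$. A plan with objective at most $\OPT_\lambda(\mu,\nu)+\varepsilon\lambda(A+B)$ can be computed in $O(N\log(2/\varepsilon))$ time.
\end{corollary}
\begin{proof}
Round each mass down to a multiple of $\beta=\varepsilon(A+B)/(2N)$ and solve the rounded problem. Its plans are feasible for the original masses. An optimal plan for the original masses becomes feasible for the rounded ones after removing mass at most $N\beta$. Since $w\ge-2\lambda$, this raises $\langle w,\gamma\rangle$ by at most $2\lambda N\beta=\varepsilon\lambda(A+B)$.

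In units of $\beta$ the total mass is at most $2N/\varepsilon$. By concavity of the logarithm, the rounding can be done by doubling searches in $O(N\log(2/\varepsilon))$ total time. Theorem~\ref{thm:main} gives the same bound for the rounded problem.
\end{proof}

\section{Conclusion and open problems}
On sorted points of unit mass, OPT with any convex cost is solvable in linear time. For distinct targets, we have also determined the dependence on the two sizes up to a constant factor. These are worst-case operation counts, and we report no experiments. We do not know whether linear time is possible for exact solutions with arbitrary real masses, for arbitrary point-dependent penalties, or when the transported mass is prescribed in place of $\lambda$.

\appendix
\section{Correctness and complexity of the solver}\label{app:main}
This appendix proves Theorem~\ref{thm:main}.

\subsection{Correctness}
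\paragraph{Refinement.} Consider Algorithm~\ref{alg:refine}. By Proposition~\ref{prop:equiv}, $\bar G$ is an integral optimal load curve for $\bar a$. The same proposition, applied to an integral optimal plan for $(a,b)$, gives an integral optimal load curve for $a$. Theorem~\ref{thm:stab} with $\eta_-=0$ and $\eta_+=1$ then shows that some optimal load curve for $a$ has the form $\bar G+\sigma$ with $\sigma\in\{0,1\}^{K+1}$.

A vector of this form is a load curve for $a$ exactly when $\sigma_0=0$, $\sigma_K=A-\bar A$, and consecutive bits satisfy the constraint in the recurrence for $F$. In that case $\sigma_s=1$ forces $\bar G_s<A$. Since the masses are integers, $r$ is then constant on $(\bar G_s,\bar G_s+1]$. Therefore
\[
E(\bar G+\sigma)=\sum_{s=1}^{K-1}f_s(\bar G_s)+\sum_{s=1}^K\sigma_se_s.
\]
The first sum does not depend on $\sigma$. By induction on $s$, $F_s(\sigma_s)$ is the minimum of $\sum_{t\le s}\sigma_te_t$ over the allowed prefixes ending in $\sigma_s$. So the traceback finds an optimal load curve, and the returned plan is integral and optimal by Proposition~\ref{prop:equiv}.

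\paragraph{Recursion.} We use induction on $A+B$. If $A=0$ or $B=0$, the zero plan is the only plan. Otherwise the recursive call returns an integral optimal plan for $(\tilde a,\tilde b)$. Doubling maps the plans for $(\tilde a,\tilde b)$ bijectively onto those for $(2\tilde a,2\tilde b)$ and doubles their costs. So the doubled plan is optimal for $(2\tilde a,2\tilde b)$.

The cumulative masses of $2\tilde a$ are $2\lfloor A_i/2\rfloor\in\{A_i-1,A_i\}$. The first refinement therefore returns an optimal plan for $(a,2\tilde b)$. Its transpose is optimal for $w^T$ with masses $(2\tilde b,a)$. Since $w^T$ is admissible, the second refinement returns an optimal plan for $w^T$ with masses $(b,a)$. Transposing it completes the induction.

\subsection{Complexity}
Algorithm~\ref{alg:refine} takes time linear in its number of rows and columns. The $\rho_j$ come from Lemma~\ref{lem:min}, and the $z_i$ from one scan. After that, any entry of $g$ is available in constant time. Since $\bar G$ is nondecreasing, all values $r(\bar G_s+1)$ are found by one merge with $(A_i)$. The recurrence takes constant time for each $s$, and the input and output plans have linearly many nonzero entries.

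At recursion depth $\ell$, the total masses are at most $2^{-\ell}A$ and $2^{-\ell}B$. Hence at most $\min\{n,2^{-\ell}A\}$ rows and $\min\{m,2^{-\ell}B\}$ columns survive the deletion step. For $\ell\ge1$ we charge that step to depth $\ell-1$. As $A\ge n$,
\[
\sum_{\ell\ge0}\min\{n,2^{-\ell}A\}\le n\Big\lceil\log\frac An\Big\rceil+2n.
\]
The same estimate holds for the columns, which gives the stated running time.

\subsection{Dual variables}\label{app:dual}
Let $\gamma$ be the integral optimal plan found above, and put $G=G[\gamma]$. Extend $f_s$ by $+\infty$ outside $[0,A]$. Its subdifferential at $G_s$ is
\[
I_s=\big[d_s(r(G_s)),\ d_s(r(G_s+1))\big],
\]
where the left end is $-\infty$ if $G_s=0$ and the right end is $+\infty$ if $G_s=A$. Let
\[
Q_s=\{q\in\R:\ q\le0\text{ if }G_s-G_{s-1}>0,\ \text{ and }\ q\ge0\text{ if }G_s-G_{s-1}<\kappa_s\}.
\]
Thus $-Q_s$ is the subdifferential at $G_s-G_{s-1}$ of the function $\iota_s$ that equals $0$ on $[0,\kappa_s]$ and $+\infty$ elsewhere.

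The vector $(G_1,\dots,G_{K-1})$ minimizes $\sum_sf_s(G_s)+\sum_s\iota_s(G_s-G_{s-1})$. For polyhedral convex functions, the subdifferential rules for sums and for composition with affine maps hold at every point where all terms are finite \cite[Theorems 23.8 and 23.9]{Rock}. Hence there are real numbers $q_s$ with
\begin{equation}\label{eq:q}
q_s\in Q_s\quad(1\le s\le K),\qquad q_s-q_{s+1}\in I_s\quad(1\le s<K).
\end{equation}
To find them, compute $T_1=Q_1$ and $T_{s+1}=(T_s-I_s)\cap Q_{s+1}$, where $T_s-I_s$ is the set of differences. The closed interval $T_s$ consists of the values of $q_s$ allowed by the constraints involving only $q_1,\dots,q_s$, so it is nonempty. Choose $q_K\in T_K$, and then $q_s\in T_s\cap(q_{s+1}+I_s)$ for $s=K-1,\dots,1$. This solves \eqref{eq:q} in $O(n+m)$ time.

Suppose $\pi^G_{it}>0$. Then some integer $u$ satisfies $r(u)=i$ and $G_{t-1}<u\le G_t$. For $t\le s<K$ we have $u\le G_s$, so $d_s(i)\le q_s-q_{s+1}$. For $1\le s<t$ we have $u\ge G_s+1$, so $d_s(i)\ge q_s-q_{s+1}$. It follows that $t$ minimizes $s\mapsto g_{is}-q_s$. Every row has positive mass, so the numbers
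\[
\phi_i=\min_s(g_{is}-q_s),\qquad\psi_j=\min\{q_{2j},0\}
\]
can be computed in linear time from the support of $\pi^G$.

We check \eqref{eq:cs} for the optimal plan $\gamma[G]$, which has the same column sums as $\gamma$.
\begin{itemize}
\item We have $\phi_i+\psi_j\le(w_{ij}-q_{2j})+q_{2j}=w_{ij}$. If $\pi^G_{i,2j}>0$, then $\phi_i=w_{ij}-q_{2j}$ and $q_{2j}\le0$, so equality holds.
\item Every reservoir has $q_s\ge0$, so $\phi_i\le g_{i,z_i}-q_{z_i}\le0$. If row $i$ is not saturated, then $\pi^G_{it}>0$ for some reservoir $t$. Then $q_t=0$ and $\phi_i=g_{it}\ge0$, so $\phi_i=0$.
\item By definition $\psi_j\le0$. If column $j$ is not saturated, then $q_{2j}\ge0$, so $\psi_j=0$.
\end{itemize}
Thus $(\lambda+\phi,\lambda+\psi)$ is dual optimal. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Point lists of different lengths}\label{app:tight}
This appendix proves Theorem~\ref{thm:tight}.

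\paragraph{Upper bound.} We reduce the problem to $O(n)$ targets. Pruning based on nearest neighbours is also used in \cite{SPOT}.

Let $t_i$ be the first minimizer of row $i$ of $w$. Lemma~\ref{lem:min}, applied to $w^T$, gives $t_1\le\dots\le t_n$. By convexity, the slopes $(w_{i,j+1}-w_{ij})/(y_{j+1}-y_j)$ are nondecreasing in $j$. So for $j<m$ we have $t_i\le j$ if and only if $w_{i,j+1}\ge w_{ij}$. A doubling search from $t_{i-1}$, with $t_0=1$, finds $t_i$ in $O(\log(2+t_i-t_{i-1}))$ time. By concavity these times sum to $O(n\log(2m/n))$.

Define two strictly increasing sequences by
\[
t_1^+=t_1,\quad t_i^+=\max\{t_i,t_{i-1}^++1\},\qquad
t_n^-=t_n,\quad t_i^-=\min\{t_i,t_{i+1}^--1\}.
\]
By induction, every integer in $[t_i,t_i^+]$ is a term of $t^+$, and every integer in $[t_i^-,t_i]$ is a term of $t^-$. Let $J$ be the set of terms of either sequence that lie in $[1,m]$. It contains every $t_i$, has at most $2n$ elements, and can be listed in order in $O(n)$ time.

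We claim that some optimal matching uses only columns of $J$. Among optimal matchings, choose one minimizing the sum of $|j-t_i|$ over its pairs $(i,j)$. For each pair, all columns between $t_i$ and $j$, inclusive, are matched. Otherwise row $i$ could move to such an unmatched column. This would reduce the sum, and it would not raise the cost because the row is bitonic.

Now let $j$ be a matched column, and let $[\alpha,\omega]$ be the maximal interval of matched columns containing it. By the previous paragraph, each of the $\omega-\alpha+1$ rows matched into this interval has $t_i\in[\alpha,\omega]$. Suppose $j\notin J$. If $t_i\in[\alpha,j]$, then $t_i^+\in[\alpha,j-1]$, since $j$ is not a term of $t^+$. So at most $j-\alpha$ rows have $t_i\in[\alpha,j]$. Likewise, at most $\omega-j$ rows have $t_i\in[j,\omega]$. This allows only $\omega-\alpha$ rows in total, a contradiction. The claim follows.

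Algorithm~\ref{alg:solve} on the columns $J$ thus gives a globally optimal matching in $O(n)$ time. For the dual, let $J'$ consist of $J$ and its neighbours in $[1,m]$. The same matching is optimal on $J'$, and Appendix~\ref{app:dual} gives $(\phi,\psi)$ satisfying \eqref{eq:cs} there in $O(n)$ time. The columns of $J'\setminus J$ are unmatched, so $\psi$ vanishes on them.

Set $\psi_j=0$ for $j\notin J'$. Given such a $j$ and a row $i$, let $j'$ be the first index outside $J$ on the way from $t_i$ to $j$. Then $j'\in J'\setminus J$, so $\phi_i\le w_{ij'}\le w_{ij}$. Hence \eqref{eq:cs} holds for the whole problem, which proves (a).

\paragraph{Lower bound.} Let $k=\lfloor m/n\rfloor$ and $x_i=4i$. For $\tau\in\{1,\dots,k\}^n$, $1\le i\le n$ and $1\le t\le k$, put
\[
y_{(i-1)k+t}=\begin{cases}
4i-1+t/(k+1)&\text{if }t<\tau_i,\\
4i&\text{if }t=\tau_i,\\
4i+t/(k+1)&\text{if }t>\tau_i.
\end{cases}
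\]
Place the remaining targets at fixed distinct positions beyond $4n+1$. The targets are strictly increasing. Every plan has $\langle w,\gamma\rangle\ge-2\lambda n$, with equality only if it matches each $i$ to $(i-1)k+\tau_i$. So the $k^n$ inputs have pairwise different correct outputs.

On this family, reading one coordinate or one cost entry has at most three possible outcomes. A deterministic algorithm with at most $R$ reads is therefore correct on at most $3^R$ inputs. Averaging over the random choices, an algorithm with success probability $2/3$ must satisfy $3^R\ge\frac23k^n$, so $R\ge n\log_3k-1$. Writing the output takes $\Omega(n)$ steps as well. Together these give $\Omega(n+n\log k)=\Omega(n\log(2m/n))$, which proves (b).\qed

\end{document}
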